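\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{sectsty}
\sectionfont{\centering}
\subsectionfont{\centering}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{A Root-Information Criterion for Asymptotic Identifiability of Monotone Item Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{douglas2001} and \citet{he2024} proved that regular item response functions are identified in long tests, using the fact that such tests measure ability accurately. We show that accurate measurement is not needed. We consider unidimensional, locally independent, monotone models for binary items with a fixed continuous latent distribution. All items are asymptotically identified in $L^1$ if the sum of the \emph{square roots} of the item information functions has a diverging integral over every ability interval. The criterion extends to nondifferentiable response functions, and the competing model only has to be monotone. It is necessary and sufficient for a local form of identifiability: that on each interval, every sequence of tests with the given item information on that interval be identified there. It is also exact in the usual global sense for classes defined by small item-specific lower bounds on slopes, and for Rasch tests with normal ability that contain an item of bounded difficulty. The results follow from bounds with universal constants that hold at every test length.
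\end{abstract}

\section{Introduction}

Nonparametric item response theory (IRT) replaces logistic or normal-ogive item response functions (IRFs) by general monotone curves \citep{mokken1982,ramsay1991}. The fitted curves are used to describe items and to check parametric models \citep{douglascohen2001}. Both uses presuppose that the distribution of the responses nearly determines the curves.

\citet{douglas2001} proved that it does so as the number of items $n$ grows, when the slopes of all IRFs are bounded above and below. \citet{he2024} needed these bounds only on compact subintervals, together with a condition at the end points, and so covered the normal-ogive and four-parameter logistic models with bounded parameters. In both theorems every item discriminates at a fixed rate, and the competing model obeys the same restrictions. This leaves open what property of a test is responsible for identifiability.

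The two proofs suggest an answer. Each uses the score on the remaining items as an accurate estimate of ability, and the theory of infinite item sequences is likewise built on a trait that can be recovered from the responses \citep{ellis1997}. One would therefore expect the test information $\sum_i I_i(\theta)$, where $I_i=(P_i')^2/\{P_i(1-P_i)\}$, to be the deciding quantity. We show that the relevant requirement is instead the much weaker one that
\begin{equation}\label{eq:root}
\int_s^t\sum_{i=1}^n\sqrt{I_i(\theta)}\,\md\theta\longrightarrow\infty\qquad\text{for all }s<t .
\end{equation}
For monotone IRFs, a derivative-free form of \eqref{eq:root} implies that every item is asymptotically identified in $L^1$ among all monotone models. Conversely, if it fails, then some sequence of tests with the same item information on some interval is not identified on that interval. When the IRFs are bounded away from $0$ and $1$ on compact subintervals, this sequence can be given the same IRFs on the interval. For two natural families of tests we obtain the exact order of the ambiguity without any local modification. In particular, an item can be identified with the help of other items whose total information tends to zero.

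Throughout, binary responses $Y_1,\ldots,Y_n$ follow the model
\begin{equation}\label{eq:manifest}
\Pr(Y_i=1\text{ for all }i\in S)=\int_0^1\prod_{i\in S}P_i(\theta)\,\md\theta,\qquad S\subseteq\{1,\ldots,n\}.
\end{equation}
As in \citet{douglas2001} and \citet{he2024}, the latent distribution is fixed. Any continuous one gives \eqref{eq:manifest} after passing to the percentile scale.

The closest quantitative work assumes a known form for the IRFs. For the Rasch model, identification of the ability distribution is a moment problem \citep{cressie1983,lindsay1991}. When all items are identical, polynomial approximation determines the mixing distribution to within $O(1/n)$ in Wasserstein distance, although one person's error has order $n^{-1/2}$ \citep{tian2017}; \citet{lee2026} give sharp rates for smooth mixing densities. \citet{cui2026} obtain a superpolynomial identification rate for item parameters under a known analytic link, with bounded parameters and average squared loadings bounded below. In our problem the IRFs are unknown and all different. Equation \eqref{eq:manifest} then gives no power of any IRF beyond the first, so polynomial approximation in one variable is unavailable. Our main tool, Theorem~\ref{thm:virtual}, is a substitute for it.

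Section~\ref{sec:setup} states the criterion and gives two examples. Section~\ref{sec:results} contains the theorems and their proofs, and Section~\ref{sec:disc} discusses their scope. The lemmas and the proofs of the propositions are in the appendix.

\section{Set-up}\label{sec:setup}

A \emph{test} is a vector $P=(P_1,\ldots,P_n)$ of IRFs. Two tests are \emph{equivalent}, written $P\sim P^*$, if they give the same probabilities \eqref{eq:manifest}. For an interval $J\subseteq(0,1)$, define
\[
\Delta_J(P)=\sup_{P^*\sim P}\ \max_{1\le i\le n}\int_J|P_i(\theta)-P_i^*(\theta)|\,\md\theta,\qquad \Delta(P)=\Delta_{(0,1)}(P).
\]
An \emph{array} is a sequence of tests $\mathcal P_n=(P_{n,1},\ldots,P_{n,n})$, which need not share any items. It is \emph{asymptotically identifiable on $J$} if $\Delta_J(\mathcal P_n)\to0$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

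\subsection{Conditions}

The first two conditions are imposed on every test, including the competitors $P^*$ in the definition of $\Delta_J$.

\begin{condition}\label{cond:model}
The responses are independent given a scalar trait $\Theta$, which is uniform on $(0,1)$.
\end{condition}

\begin{condition}\label{cond:mono}
Each IRF is a nondecreasing function from $(0,1)$ to $[0,1]$.
\end{condition}

Jumps, flat stretches and the values $0$ and $1$ are all allowed. Let $A(x)=2\arcsin\sqrt x=\arccos(1-2x)$, which maps $[0,1]$ onto $[0,\pi]$ with $A'\ge2$. Define
\[
L(\theta)=\sum_{i=1}^nA\{P_i(\theta)\},\qquad \omega(P)=\sup_{a\in\mathbb R}\Pr\{a\le L(\Theta)\le a+1\}.
\]
For continuously differentiable IRFs with values in $(0,1)$, we have $(A\circ P_i)'=\sqrt{I_i}$, so $L(t)-L(s)$ is the integral in \eqref{eq:root}. The number $\omega(P)$ is the largest fraction of the population lying within one unit of root information. Write $L_n$ for the function $L$ of $\mathcal P_n$.

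\begin{condition}\label{cond:root}
$L_n(t)-L_n(s)\to\infty$ for all $0<s<t<1$.
\end{condition}

Condition~\ref{cond:root} is equivalent to $\omega(\mathcal P_n)\to0$. Indeed, it forces each set $\{a\le L_n\le a+1\}$ eventually to contain at most one point of any fixed finite grid. In the other direction, $t-s\le\omega(\mathcal P_n)\{L_n(t)-L_n(s)+1\}$. Under the slope bounds of \citet{he2024}, $L_n(t)-L_n(s)$ grows linearly in $n$. Condition~\ref{cond:root} allows it to grow arbitrarily slowly.

To compare this with measurement, let $\delta_i=A\{P_i(t)\}-A\{P_i(s)\}$. The Hellinger affinity between the response distributions at abilities $s$ and $t$ is $\prod_i\cos(\delta_i/2)$. Unless some item is nearly deterministic, the two abilities can therefore be consistently distinguished exactly when $\sum_i\delta_i^2\to\infty$ \citep[compare][]{kakutani1948}. Condition~\ref{cond:root} asks only that $\sum_i\delta_i\to\infty$.

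We say that two tests have \emph{the same item information on $J$} if $A\circ P_i-A\circ\widetilde P_i$ is constant on $J$ for each $i$. For smooth IRFs with values in $(0,1)$, this means $I_i=\widetilde I_i$ on $J$.

\subsection{Examples}

\paragraph{Example 1. Weakly Discriminating Items.}
Suppose that the common lower bound on the slopes is replaced by a separate bound for each item. Let $\mathcal C(m_1,\ldots,m_n)$ be the class of tests with continuously differentiable IRFs satisfying $P_i'\ge m_i$ on $(0,1)$.

\begin{proposition}\label{prop:slopes}
There is a universal $m_0>0$ such that, for all $n$ and all $m_1,\ldots,m_n\in[0,m_0]$,
\[
\frac{c}{1+\sum_im_i}\le\sup_{P\in\mathcal C(m_1,\ldots,m_n)}\Delta(P)\le\frac{C}{1+\sum_im_i}.
\]
The lower bound is achieved by two equivalent tests that both belong to the class.
\end{proposition}

Thus these classes are asymptotically identifiable if and only if $\sum_im_{n,i}\to\infty$. For instance, take $P_1(\theta)=\theta$ and $P_i(\theta)=1/2+n^{-3/4}(\theta-1/2)$ for $i\ge2$. Items $2,\ldots,n$ have total information $O(n^{-1/2})$. Even so, they determine the first IRF to within $O(n^{-1/4})$ in $L^1$.

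\paragraph{Example 2. Very Easy and Very Hard Items.}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Write $\lambda=\Phi^{-1}(\theta)$, and consider the Rasch IRFs $P_i=1/(1+e^{b_i-\lambda})$. Put $H=\sum_ie^{-|b_i|/2}$. The competitors are still arbitrary monotone tests.

\begin{proposition}\label{prop:rasch}
\begin{itemize}
\item[(i)] If $|b_1|\le B$, then $c_B/H\le\Delta(P)\le C/H$, where $c_B>0$ depends only on $B$.
\item[(ii)] An infinite Rasch test is the only monotone model for its manifest distribution if and only if $\sum_ie^{-|b_i|/2}=\infty$.
\item[(iii)] Suppose that $|b_{n,i}|\le B$ for all $(n,i)$, and fix $\epsilon\in(0,1)$. For every equivalent array,
\[
\max_{1\le i\le n}\ \sup_{|\lambda|\le(2-\epsilon)\log n}\big|\operatorname{logit}P^*_{n,i}\{\Phi(\lambda)\}-(\lambda-b_{n,i})\big|\longrightarrow0 .
\]
\end{itemize}
\end{proposition}

If $b_i=\beta\log i$ with $1<\beta\le2$, then almost every examinee answers only finitely many items correctly, yet every IRF is exactly identified. This also shows why the arcsine scale is needed: here $\sum_i\{P_i(t)-P_i(s)\}$ is finite. Part (iii) concerns the tails. The test information on the $\lambda$ scale tends to zero for $|\lambda|\ge(1+\epsilon)\log n$, but the log-odds remain identified almost twice as far out.

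\section{Results}\label{sec:results}

Conditions~\ref{cond:model} and~\ref{cond:mono} are assumed from now on. In Theorem~\ref{thm:main}, $J$ ranges over the intervals $(s,t)$ with $0<s<t<1$.

\begin{theorem}\label{thm:main}
If an array $(\mathcal P_n)$ satisfies Condition~\ref{cond:root}, then $\Delta(\mathcal P_n)\to0$. Moreover, for any array the following are equivalent.
\begin{itemize}
\item[(a)] Condition~\ref{cond:root} holds.
\item[(b)] For every $J$, each array with the same item information as $(\mathcal P_n)$ on $J$ is asymptotically identifiable on $J$.
\end{itemize}
If $\inf_{n,i}P_{n,i}(\theta)>0$ and $\sup_{n,i}P_{n,i}(\theta)<1$ for each $\theta\in(0,1)$, then they are also equivalent to:
\begin{itemize}
\item[(c)] For every $J$, each array with the same IRFs as $(\mathcal P_n)$ on $J$ is asymptotically identifiable on $J$.
\end{itemize}
\end{theorem}

Statements (b) and (c) say that identification in one ability range does not rely on how the items behave elsewhere. Some such qualification is unavoidable in a converse. If $n\ge2$ and every IRF is the indicator of $(1/2,1)$, then all responses agree almost surely and $\Delta(P)=0$, although Condition~\ref{cond:root} fails.

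The positive half of Theorem~\ref{thm:main} comes from the following bounds, which need no condition beyond the first two.

\begin{theorem}\label{thm:finite}
For every $n$ and every test $P$ the following hold.
\begin{itemize}
\item[(i)] $\Delta(P)\le C\,\omega(P)$.
\item[(ii)] Suppose that $0<s<t<1$ and that $L$ increases by at least $r$ on each of the four quarters of $[s,t]$. Then, for every $P^*\sim P$ and every $i$,
\[
\max\{P_i^*(s)-P_i(t),\ P_i(s)-P_i^*(t)\}\le\frac{C\exp(-cr^{1/3})}{t-s}.
\]
\end{itemize}
\end{theorem}

\textit{Proof of Theorem~\ref{thm:main}.}
The first assertion follows from Theorem~\ref{thm:finite}(i), since $\omega(\mathcal P_n)\to0$.

Assume (a), and let $(\widetilde{\mathcal P}_n)$ have the same item information on $J$. Its function $L$ has the same increments inside $J$ as $L_n$. Divide $J$ into $M$ equal cells with end points $t_0<\cdots<t_M$, and apply Theorem~\ref{thm:finite}(ii) to each interior cell. We obtain numbers $e_n\to0$ such that every competitor satisfies
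\[
|\widetilde P_{n,i}(\theta)-P^*_{n,i}(\theta)|\le\widetilde P_{n,i}(t_{k+2})-\widetilde P_{n,i}(t_{k-1})+e_n
\]
for all $i$, all $2\le k\le M-3$ and all $\theta\in[t_k,t_{k+1}]$. Integration gives $\Delta_J(\widetilde{\mathcal P}_n)\le7/M+e_n$. As $M$ is arbitrary, (b) holds. Clearly (b) implies (c).

Now assume that (a) fails, so that $L_n(t')-L_n(s')\le B$ along a subsequence for some $s'<t'$. Divide $[s',t']$ into $M$ equal cells, with $M$ large. Along a further subsequence, one fixed cell $J=(s,t)$ satisfies $L_n(t)-L_n(s)\le B/M$.

To refute (b), replace $P_{n,i}$ on $J$ by
\[
A^{-1}\big[\pi/2+A\{P_{n,i}(\theta)\}-A\{P_{n,i}(s)\}\big].
\]
These functions have the same item information on $J$. If $B/M\le\pi/6$, they take values in $[\eta,1-\eta]$ with $\eta=1/4$. To refute (c), keep the IRFs on $J$. By the additional assumption they take values in $[\eta,1-\eta]$ for some $\eta>0$ that does not depend on $M$.

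In either case their oscillations on $J$ sum to at most $B/(2M)$. For $M$ large enough, Lemma~\ref{lem:hide} extends them to tests $\widetilde{\mathcal P}_n$ with $\Delta_J(\widetilde{\mathcal P}_n)\ge\eta(t-s)/40$. For $n$ outside the subsequence take $\widetilde{\mathcal P}_n=\mathcal P_n$. \done

We next introduce the tool behind Theorem~\ref{thm:finite}. A polynomial on $\mathbb R^n$ is \emph{multi-affine} if it has degree at most one in each variable. By \eqref{eq:manifest}, equivalent tests satisfy
\begin{equation}\label{eq:multi}
\int_0^1q\{P(\theta)\}\,\md\theta=\int_0^1q\{P^*(\theta)\}\,\md\theta\qquad\text{for every multi-affine }q.
\end{equation}
A \emph{chain} is a subset of $[0,1]^n$ that is totally ordered coordinatewise. Call a set \emph{admissible} if it is a nonempty union of two compact chains. The closure of the range of a test is a compact chain. Coordinate projections of admissible sets are admissible. We use the metric
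\[
d(x,y)=\sum_i|A(x_i)-A(y_i)|.
\]

\begin{theorem}\label{thm:virtual}
For every $n$ and every admissible $X\subseteq[0,1]^n$, there are a finite set $\mathcal Z\subseteq X$ and multi-affine polynomials $(q_z)_{z\in\mathcal Z}$ such that, for all $x\in X$ and $r\ge0$,
\[
q_z(x)\ge0,\qquad\sum_{z\in\mathcal Z}q_z(x)=1,\qquad\sum_{z:\,d(z,x)\ge r}q_z(x)\le C\exp(-cr^{1/3}).
\]
\end{theorem}

We regard $q_z(x)$ as the probability that a \emph{virtual test} reports $z$ for an examinee whose success probabilities are $x$. A real scoring rule gives multi-affine polynomials that are nonnegative on the whole cube, and its accuracy is limited by the test information. The polynomials $q_z$ need to be nonnegative only on the two curves being compared. This freedom allows them to locate $x$ to within a bounded amount of root information.

\medskip
\textit{Proof of Theorem~\ref{thm:finite}.}
Fix $P^*\sim P$ and an item $i$. Let $P_{-i}$ denote the vector of the other IRFs. Apply Theorem~\ref{thm:virtual} to the union of the closed ranges of $P_{-i}$ and $P^*_{-i}$.

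Given $\Theta=\theta$, draw three independent variables: $Y_i$ with success probability $P_i(\theta)$, a point $Z$ with probabilities $q_z\{P_{-i}(\theta)\}$, and $\xi$ uniform on $(0,1)$. Put $U=\xi+\sum_{j\ne i}A(Z_j)$. Make the same construction for $P^*$, and denote its probabilities by $\Pr^*$.

The polynomials $q_z(x_{-i})$ and $x_iq_z(x_{-i})$ are multi-affine. By \eqref{eq:multi}, \emph{the pair $(Y_i,U)$ has the same distribution under both models}. Also, $|U-L(\Theta)|\le d\{Z,P_{-i}(\Theta)\}+\pi+1$. Hence
\begin{equation}\label{eq:tail}
\Pr\{|U-L(\theta)|\ge r\mid\Theta=\theta\}\le\tau(r):=C\exp(-cr^{1/3}),\qquad r\ge0.
\end{equation}
The same bound holds under $\Pr^*$, with the function $L^*$ of $P^*$ in place of $L$.

\paragraph{Step 1: proof of (i).}
Write $\omega=\omega(P)$. Grouping the values of $L(\theta)$ into unit intervals and using \eqref{eq:tail}, we get for all $a\in\mathbb R$ and $r\ge0$
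\begin{equation}\label{eq:conc}
\int_0^1\tau(|L(\theta)-a|)\,\md\theta\le C\omega,\qquad\Pr(|U-a|\le r)\le C\omega(1+r).
\end{equation}
Choose a universal $r_0$ with $\tau(r_0)\le1/2$. Then
\[
\omega(P^*)\le2\sup_a{\Pr}^*(|U-a|\le r_0+1)\le C\omega.
\]
So \eqref{eq:conc}, and everything derived from it below, also holds under $P^*$ with the same $\omega$.

Let $F$ be the common distribution function of $U$. It is continuous, so $V=F(U)$ is uniform. Since $L$ is nondecreasing,
\begin{align*}
|F\{L(\theta)\}-\theta|&\le\Pr\{U\le L(\theta),\,\Theta>\theta\}+\Pr\{U>L(\theta),\,\Theta<\theta\}\\
&\le\int_0^1\tau(|L(\theta')-L(\theta)|)\,\md\theta'\le C\omega.
\end{align*}
With the second bound in \eqref{eq:conc}, this gives $|V-\Theta|\le C\omega\{1+|U-L(\Theta)|\}$. Therefore, for any point $t$,
\[
\Pr(t\text{ lies between }\Theta\text{ and }V)\le\int_0^1C\exp\{-c(|t-\theta|/\omega)^{1/3}\}\,\md\theta\le C\omega.
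\]
Each level set $\{P_i>y\}$ is an upper subinterval of $(0,1)$. Integrating over $y\in(0,1)$ thus yields $\E|P_i(\Theta)-P_i(V)|\le C\omega$.

Let $g(V)=\E(Y_i\mid V)=\E\{P_i(\Theta)\mid V\}$. By Jensen's inequality,
\[
\int_0^1|g-P_i|\le\E|P_i(\Theta)-P_i(V)|\le C\omega.
\]
The function $g$ is the same under both models, so $\int_0^1|g-P_i^*|\le C\omega$ as well. This proves (i).

\paragraph{Step 2: proof of (ii).}
Put $h=(t-s)/4$, $t_k=s+kh$, $\rho=r/4$ and $\tau=\tau(\rho)$. We may assume $\tau\le h/8$, since the claim is otherwise trivial.

We first show that $L^*(s)\le L(t_1)+2\rho$. If not, the event $\{U\le L(t_1)+\rho\}$ has probability at least $t_1-\tau$ under $P$ and at most $s+\tau$ under $P^*$. This is impossible because $t_1-s>2\tau$.

Let $\mathcal E=\{L(t_2)-\rho\le U\le L(t_3)+\rho\}$. By \eqref{eq:tail}, $\Pr(\mathcal E)\ge h/2$. For $\theta>t$ we have $L(\theta)\ge L(t_3)+4\rho$, so $\Pr(\mathcal E\mid\Theta=\theta)\le\tau$. For $\theta<s$ we have $L^*(\theta)\le L(t_1)+2\rho\le L(t_2)-2\rho$, so $\Pr^*(\mathcal E\mid\Theta=\theta)\le\tau$. Monotonicity of $P_i$ and $P_i^*$ now gives
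\[
P_i^*(s)\Pr(\mathcal E)-\tau\le{\Pr}^*(Y_i=1,\mathcal E)=\Pr(Y_i=1,\mathcal E)\le P_i(t)\Pr(\mathcal E)+\tau.
\]
Hence $P_i^*(s)-P_i(t)\le4\tau/h$. The other bound follows on replacing every IRF $P_j(\theta)$ by $1-P_j(1-\theta)$ in both models. \done

\textit{Proof of Theorem~\ref{thm:virtual}.}
On a chain, $d(x,y)=|\sum_iA(x_i)-\sum_iA(y_i)|$. Consequently,
\begin{equation}\label{eq:packing}
\text{a ball of radius $r$ in $X$ has at most $2(2r/\delta+1)$ points at mutual distances $\ge\delta$.}
\end{equation}
Let $\epsilon$, $R$ and $\kappa$ be the universal constants of Lemma~\ref{lem:item}. That lemma supplies virtual items that distinguish points near a given center from points far from it. We use them in a noisy binary search, a standard device \citep[see][]{feige1994}, and make sure that no real item is used twice.

\paragraph{Step 1: the search.}
Put $\eta=\epsilon/(4R)$, $D=\lceil2(16/\eta+1)\rceil$, and
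\[
k_m=\lceil2^{m/3}\rceil,\qquad p_m=2^{-m/2},\qquad W_m=p_m2^m/(2R).
\]
Choose a universal integer $m_1$ with $W_{m_1}\ge1$ and $\sum_{m\ge m_1}Dk_mp_m\le1$. Choose $m_2\ge m_1$ with $2^{m_2}\ge\pi n$, so that $2^{m_2}$ bounds the diameter of $X$.

Let $\mathcal Z_m$ be a maximal subset of $X$ with mutual distances at least $\eta2^m$. Every point of $X$ is within $\eta2^m$ of $\mathcal Z_m$. By \eqref{eq:packing}, a ball of radius $2^{m+3}$ contains at most $D$ points of $\mathcal Z_m$.

Create slots $(m,l,k)$ for $m_1\le m\le m_2$, $1\le l\le D$ and $1\le k\le k_m$. Assign each coordinate independently to at most one slot, giving each slot of level $m$ probability $p_m$. We identify a slot with its set $S$ of coordinates, and write $x_S$, $X_S$ and $d_S$ for the corresponding projections and metric.

Given $x\in X$, start from a fixed point $z_{m_2+1}\in X$. For $m=m_2,\ldots,m_1$, proceed as follows.
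\begin{enumerate}
\item The \emph{candidates} are the points of $\mathcal Z_m$ within $2^{m+2}$ of $z_{m+1}$, listed in a fixed order. There are between $1$ and $D$ of them.
\item For the $l$th candidate $a$ and each $k\le k_m$, let $S$ be the slot $(m,l,k)$. Toss a new coin with success probability $Q(x_S)$, where $Q$ is a fixed choice of the polynomial of Lemma~\ref{lem:item} for $(X_S,a_S,W_m)$. If $S$ is empty, take $Q=1$.
\item Accept $a$ if its proportion of successes is at least $1/2+3\kappa/2$. Let $z_m$ be the first accepted candidate, or the first candidate if none is accepted.
\end{enumerate}
Let $\mathcal Z=\mathcal Z_{m_1}$, and let $q_z(x)$ be the probability that $z_{m_1}=z$.

Fix the assignment and a complete sequence of coin outcomes. These determine all the polynomials $Q$ that are used. The probability of the sequence is a product of factors $Q(x_S)$ or $1-Q(x_S)$ over disjoint sets $S$, so it is multi-affine in $x$. Each $q_z$ is a finite linear combination of such products. The $q_z$ are therefore multi-affine, and on $X$ they form a probability distribution.

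\paragraph{Step 2: the error.}
Fix $x\in X$. Let $\mathcal B_m$ be the event that
\[
|d_S(x_S,a_S)-p_md(x,a)|>\eta p_m2^m
\]
for some slot $S$ of level $m$ and some $a\in\mathcal Z_m$ within $2^{m+3}$ of $x$. For fixed $a$ and a fixed slot, $d_S(x_S,a_S)$ is a sum of independent terms in $[0,\pi]$. Its mean is $p_md(x,a)$ and its variance is at most $8\pi p_m2^m$. Bernstein's inequality gives $\Pr(\mathcal B_m)\le2D^2k_m\exp(-c2^{m/2})$.

Condition on the assignment and on the coins of levels above $m$. Suppose that $\mathcal B_m$ does not occur and that $d(x,z_{m+1})\le2^{m+1}$. Then all candidates are within $2^{m+3}$ of $x$.

Some candidate $a$ has $d(x,a)\le\eta2^m$. In each of its slots $d_S(x_S,a_S)\le2\eta p_m2^m=\epsilon W_m$, so its coins succeed with probability at least $1/2+2\kappa$. Any candidate with $d(x,a)>2^m$ has $d_S(x_S,a_S)>(1-\eta)p_m2^m>RW_m$, so its coins succeed with probability at most $1/2+\kappa$. By Hoeffding's inequality, with conditional probability at least $1-D\exp(-\kappa^2k_m/2)$, the near candidate is accepted and all the far ones are rejected. Thus
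\[
\Pr\{d(x,z_{m+1})\le2^{m+1},\ d(x,z_m)>2^m\}\le C\exp(-c2^{m/3}).
\]
Since $d(x,z_{m_2+1})\le2^{m_2+1}$, summing over the levels $m,\ldots,m_2$ gives $\Pr\{d(x,z_m)>2^m\}\le C\exp(-c2^{m/3})$. By construction, $d(z_{m_1},z_m)\le\sum_{j<m}2^{j+2}\le2^{m+2}$. Therefore
\[
\Pr\{d(x,z_{m_1})>5\cdot2^m\}\le C\exp(-c2^{m/3}),\qquad m_1\le m\le m_2.
\]
Distances above $2^{m_2}$ do not occur, and radii up to $5\cdot2^{m_1}$ are covered by enlarging $C$. \done

We finish with the consequences for uniform and for exact identification.

\begin{corollary}\label{cor:uniform}
\begin{itemize}
\item[(i)] Let $(\mathcal P_n)$ satisfy Condition~\ref{cond:root}, with IRFs that are equicontinuous on each compact subinterval of $(0,1)$. For every equivalent array, $\max_i|P_{n,i}-P^*_{n,i}|\to0$ uniformly on compact subintervals.
\item[(ii)] Suppose in addition that, for each $\epsilon>0$, there are $l,u\in(0,1)$ such that all IRFs of both arrays vary by at most $\epsilon$ on $(0,l]$ and on $[u,1)$. Then the convergence is uniform on $(0,1)$.
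\item[(iii)] If an infinite test satisfies $\sum_i[A\{P_i(t)\}-A\{P_i(s)\}]=\infty$ for all $s<t$, then every equivalent infinite test has $P_i^*=P_i$ almost everywhere, for all $i$.
\end{itemize}
\end{corollary}

\textit{Proof.}
Part (i) follows from the grid inequality in the proof of Theorem~\ref{thm:main}, with $\widetilde{\mathcal P}_n=\mathcal P_n$. For (ii), note that $|P_{n,i}(\theta)-P^*_{n,i}(\theta)|\le|P_{n,i}(l)-P^*_{n,i}(l)|+2\epsilon$ for $\theta\le l$, and similarly for $\theta\ge u$. For (iii), apply Theorem~\ref{thm:main} to the first $n$ items. \done

\begin{remark}
The conditions of \citet{he2024} imply those of Corollary~\ref{cor:uniform}(ii), so the main theorem of that paper is a special case. The comparison of the two models through the joint distribution of one item and a score built from the others is due to \citet{douglas2001}. The new step is to replace that score, which may be almost uninformative under Condition~\ref{cond:root}, by a virtual one.
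\end{remark}

\section{Discussions}\label{sec:disc}

Measuring examinees and identifying items are governed by different quantities: the sum of the item information functions for the first task, and the sum of their square roots for the second. For model checking, the bounds have the advantage that they are computed from the hypothesized test alone. If a parametric test reproduces the manifest distribution, then every monotone explanation of that distribution lies within $C\omega(P)$ of it in $L^1$, item by item. No regularity has to be assumed for the alternative.

The results have three limitations. First, they concern the exact manifest distribution. The virtual test depends on the two models and is not a scoring procedure, and we make no claim about the sample size needed to approach these bounds. Second, the constants and the exponent $1/3$ have not been optimized. Third, outside families such as those of Propositions~\ref{prop:slopes} and~\ref{prop:rasch}, necessity is proved only in the local sense of Theorem~\ref{thm:main}. A particular array that violates Condition~\ref{cond:root} may still be identified through its global shape.

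\section*{Appendix}

Section A states the lemmas, Section B proves them, and Section C proves the two propositions. Lemmas~\ref{lem:max}--\ref{lem:item} construct the virtual items, and Lemma~\ref{lem:hide} gives the converse in Theorem~\ref{thm:main}.

The construction starts from the classical fact that the arcsine distribution has constant logarithmic potential on $[0,1]$ \citep{saff1997}. Perturbing it by summable amounts at all scales is in the spirit of multiplier constructions such as that of \citet{beurling1962}. The role of the arcsine metric near $0$ and $1$ is familiar from pointwise approximation by algebraic polynomials \citep{timan1963}.

\subsection*{A. Lemmas}

For a cosine series $G(u)=\sum_{k\ge0}c_k\cos ku$, write $\|G\|_*=\sum_{k\ge1}k|c_k|$. This bounds the Lipschitz constant of $G$.

\begin{lemma}\label{lem:max}
Let $\xi_1,\ldots,\xi_n$ be independent random continuous functions on compact intervals $K_i\subseteq[0,1]$. Suppose that each $\xi_i$ has at most two monotone pieces and that $|\xi_i|\le V_i$ on $K_i$. If $X\subseteq\prod_iK_i$ is admissible, then
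\[
\E\sup_{x\in X}\Big|\sum_i\{\xi_i(x_i)-\E\xi_i(x_i)\}\Big|\le C\Big(\sum_i\E V_i^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:factor}
Let $a\in[0,1]$ and $\alpha=A(a)$. Let $G(u)=\sum_kc_k\cos ku$ satisfy $\|G\|_*\le1$ and $G(\alpha)=0$. Draw $\Gamma\in[0,\pi]$ from the density $\pi^{-1}(1+\sum_kkc_k\cos k\gamma)$, and put
\[
\psi(x)=\frac{x-A^{-1}(\Gamma)}{a-A^{-1}(\Gamma)}.
\]
Then, for every $x\in[0,1]$,
\[
\E\log|\psi(x)|=-G\{A(x)\},\qquad\E\log^2|\psi(x)|\le2\pi|A(x)-\alpha|.
\]
\end{lemma}

\begin{lemma}\label{lem:drift}
For $\alpha\in[0,\pi]$ and $r\in(0,\pi]$, there is a cosine polynomial $G_{\alpha,r}\ge0$ with $G_{\alpha,r}(\alpha)=0$ and $\|G_{\alpha,r}\|_*\le3$, such that
\[
G_{\alpha,r}(u)\ge c\,|u-\alpha|^4/r^3\qquad\text{for }u\in[0,\pi]\text{ with }|u-\alpha|\le r.
\]
\end{lemma}

\begin{lemma}[Virtual item]\label{lem:item}
There are universal constants $\epsilon\in(0,1)$, $R\ge2$ and $\kappa>0$ with the following property. For every admissible $X$, every $a\in X$ and every $W\ge1$, there is a multi-affine $Q$ such that, for $x\in X$,
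\[
0\le Q(x)\le1,\qquad Q(x)\ge\tfrac12+2\kappa\ \text{ if }d(x,a)\le\epsilon W,\qquad Q(x)\le\tfrac12+\kappa\ \text{ if }d(x,a)>RW.
\]
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $\eta\in(0,1/2)$, and let $J=(s,t)$ satisfy $2(t-s)\le\min(s,1-t)$. Let $P_1,\ldots,P_n$ be nondecreasing functions from $J$ to $[\eta,1-\eta]$ whose oscillations sum to at most $\eta/40$. Then there are equivalent tests $\widetilde P$ and $P^*$ such that $\widetilde P=P$ on $J$ and $|\widetilde P_1-P_1^*|\ge\eta/40$ on $J$.
\end{lemma}

\subsection*{B. Proofs of Lemmas}

\subsubsection*{B1. Proof of Lemma~\ref{lem:max}}
It suffices to treat one chain. Let $\varepsilon_i$ be independent random signs. By symmetrization, the expectation is at most $2\E\sup_x|\sum_i\varepsilon_i\xi_i(x_i)|$ \citep[Lemma 2.3.6]{vdv1996}. Condition on the $\xi_i$ and the $V_i$, and put $V^2=\sum_iV_i^2$.

Let $v_i(y)\le4V_i$ be the total variation of $\xi_i$ on $K_i\cap[0,y]$, and let $T(x)=\sum_iV_iv_i(x_i)\in[0,4V^2]$. For $x\le y$ in the chain,
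\[
\sum_i\{\xi_i(y_i)-\xi_i(x_i)\}^2\le2\{T(y)-T(x)\}.
\]
The vectors $(\xi_i(x_i))_i$ therefore have Euclidean norm at most $V$, and they can be covered by $N(\delta)\le1+8/\delta^2$ balls of radius $\delta V$. Dudley's inequality bounds the conditional expectation of the supremum by $CV\int_0^1\{\log2N(\delta)\}^{1/2}\,\md\delta\le CV$ \citep[Corollary 2.2.8]{vdv1996}. Finally, $\E V\le(\E V^2)^{1/2}$. \done

\subsubsection*{B2. Proof of Lemma~\ref{lem:factor}}
The stated density integrates to one and lies in $[0,2/\pi]$. With $u=A(x)$, we have $\psi(x)=(\cos u-\cos\Gamma)/(\cos\alpha-\cos\Gamma)$. The expansion $\log|2\sin(y/2)|=-\sum_{k\ge1}k^{-1}\cos ky$ gives
\[
\log\left|\frac{\cos u-\cos\gamma}{\cos\alpha-\cos\gamma}\right|=-2\sum_{k\ge1}\frac{\cos ku-\cos k\alpha}{k}\cos k\gamma
\]
in $L^2([0,\pi],\md\gamma)$. Integrating against the density yields $-\sum_kc_k(\cos ku-\cos k\alpha)=-G(u)$. By Parseval's identity,
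\[
\E\log^2|\psi(x)|\le4\sum_{k\ge1}\frac{(\cos ku-\cos k\alpha)^2}{k^2}=2\pi|u-\alpha|.
\]
The last equality follows from $\sum_{k\ge1}k^{-2}\cos ky=\pi^2/6-\pi|y|/2+y^2/4$ for $|y|\le2\pi$. \done

\subsubsection*{B3. Proof of Lemma~\ref{lem:drift}}
Let $K=\lfloor\pi/r\rfloor\ge\pi/(2r)$, and define
\[
G_{\alpha,r}(u)=K^{-2}\sum_{k=1}^K(\cos ku-\cos k\alpha)^2.
\]
The $k$th square has $\|\cdot\|_*\le3k$, so $\|G_{\alpha,r}\|_*\le3$.

Let $\delta=|u-\alpha|\le r$, so that $K\delta\le\pi$. Let $\beta$ be the smaller of $(u+\alpha)/2$ and $\pi-(u+\alpha)/2$. Then $\delta/2\le\beta\le\pi/2$, and
\[
G_{\alpha,r}(u)=\frac4{K^2}\sum_{k=1}^K\sin^2(k\beta)\sin^2(k\delta/2)\ge\frac{4\delta^2}{\pi^2K^2}\sum_{k=1}^Kk^2\sin^2(k\beta).
\]
It remains to show that the last sum is at least $cK^5\delta^2$. If $K\beta\le\pi/2$, this follows from $\sin k\beta\ge k\delta/\pi$. Otherwise $\sin\beta>1/K$, and
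\[
\sum_{k=1}^K\sin^2(k\beta)=\frac{2K+1}4-\frac{\sin\{(2K+1)\beta\}}{4\sin\beta}\ge\frac K4.
\]
The terms with $k\ge K/8$ contribute at least $K/8$ to this total. The weighted sum is thus at least $K^3/512\ge cK^5\delta^2$. \done

\subsubsection*{B4. Proof of Lemma~\ref{lem:item}}
We construct a random product of affine factors and show that it has the required properties with positive probability.

Put $\alpha_i=A(a_i)$. For $t>0$, define
\[
X_t=\{x\in X:d(x,a)\le tW\},\qquad r_i(t)=\max_{x\in X_t}|A(x_i)-\alpha_i|.
\]
The part of each chain in $X_t$, if nonempty, has a least and a greatest element. Every maximum $r_i(t)$ is attained at one of these at most four points. Hence
\begin{equation}\label{eq:box}
\sum_ir_i(t)\le4tW.
\end{equation}

Let $G_i=\frac16\sum_{m\ge1}m^{-2}G_{\alpha_i,r_i(2^m)}$, omitting terms with $r_i(2^m)=0$. Then $G_i\ge0$, $G_i(\alpha_i)=0$ and $\|G_i\|_*\le1$. Independently for each $i$, with probability $1/W$ let $\psi_i$ be the random function of Lemma~\ref{lem:factor} for $(a_i,G_i)$, and otherwise let $\psi_i\equiv1$. Put
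\[
\Psi(x)=\prod_i\psi_i(x_i),\qquad M(x)=W^{-1}\sum_iG_i\{A(x_i)\}.
\]
The polynomial $\Psi$ is multi-affine, and $\E\log|\Psi(x)|=-M(x)$. Also, $0\le M(x)\le d(x,a)/W$.

Suppose that $x\in X_{2^m}\setminus X_{2^{m-1}}$ with $m\ge1$, and write $\delta_i=|A(x_i)-\alpha_i|$. Lemma~\ref{lem:drift}, H\"older's inequality and \eqref{eq:box} give
\begin{equation}\label{eq:drift}
M(x)\ge\frac{c}{Wm^2}\sum_{i:\,r_i(2^m)>0}\frac{\delta_i^4}{r_i(2^m)^3}\ge\frac{c}{Wm^2}\,\frac{(\sum_i\delta_i)^4}{\{\sum_ir_i(2^m)\}^3}\ge\frac{c_12^m}{m^2},
\end{equation}
where $c_1\in(0,1]$ is universal.

We next control the fluctuations uniformly in $x$. Fix $t>0$ and $T\ge1$. Define
\[
\xi_i(y)=\max\{\log|\psi_i(y)|,-T\},\qquad\Xi(x)=\sum_i\xi_i(x_i)\ge\log|\Psi(x)|.
\]
Since $0\le\xi_i-\log|\psi_i|\le T^{-1}\log^2|\psi_i|$, Lemma~\ref{lem:factor} gives
\begin{equation}\label{eq:mean}
-M(x)\le\E\,\Xi(x)\le-M(x)+2\pi t/T,\qquad x\in X_t.
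\end{equation}
Let $K_i=\{y\in[0,1]:|A(y)-\alpha_i|\le r_i(t)\}$, an interval with end points $e_i^\pm$. On $K_i$, the function $\xi_i$ is continuous, has at most two monotone pieces, and is bounded in absolute value by
\[
V_i=\big|\log|\psi_i(e_i^-)|\big|+\big|\log|\psi_i(e_i^+)|\big|+T\cdot\mathbf 1\{\psi_i\text{ has a zero in }K_i\}.
\]
The event in the indicator has probability at most $4r_i(t)/(\pi W)$. By Lemma~\ref{lem:factor}, $\E V_i^2\le CT^2r_i(t)/W$. Then \eqref{eq:box} and Lemma~\ref{lem:max} yield
\begin{equation}\label{eq:fluct}
\sum_i\E V_i^2\le CT^2t,\qquad\E\sup_{x\in X_t}|\Xi(x)-\E\,\Xi(x)|\le CT\sqrt t.
\end{equation}
We apply these bounds, with Markov's inequality, in three regions.

\emph{Far from $a$.} Take $t=2^m$ and $T=4\pi m^2/c_1$. By \eqref{eq:drift} and \eqref{eq:mean}, $\E\,\Xi\le-c_12^m/(2m^2)$ on $X_{2^m}\setminus X_{2^{m-1}}$. By \eqref{eq:fluct}, the bound $\log|\Psi|\le-c_12^m/(4m^2)$ holds throughout this set, except with probability at most $Cm^42^{-m/2}$. Choose a universal $m'\ge1$ such that these probabilities sum to at most $1/4$ over $m>m'$, and such that $c_12^m/(4m^2)\ge\log4$ for $m>m'$. Put $R=2^{m'}$. With probability at least $3/4$, we have $|\Psi|\le1/4$ on $X\setminus X_R$.

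\emph{At moderate distance.} Take $t=R$ and $T=1$. By \eqref{eq:mean} and \eqref{eq:fluct}, there is a universal $M_0\ge1$ such that, with probability at least $3/4$, we have $|\Psi|\le M_0$ on $X_R$.

\emph{Near $a$.} Take $t=\epsilon\le1/4$ and $T=1$. By \eqref{eq:mean} and \eqref{eq:fluct}, except with probability at most $C\sqrt\epsilon$, all $V_i<1$ and $\Xi\ge-\epsilon-1/4\ge-1/2$ on $X_\epsilon$. When $V_i<1$, the factor $\psi_i$ has no zero in $K_i$. It is then positive there, because $\psi_i(a_i)=1$, and $\xi_i=\log\psi_i$ on $K_i$. Thus, for a small universal $\epsilon$, with probability at least $3/4$ we have $\Psi=e^\Xi\ge1/2$ on $X_\epsilon$.

Some realization satisfies all three conclusions. Take $Q=1/2+\Psi/(2M_0)$ and $\kappa=1/(8M_0)$. \done

\subsubsection*{B5. Proof of Lemma~\ref{lem:hide}}
Let
\begin{equation}\label{eq:w}
w(y)=\frac2\pi\,\frac{y-\sin y}{y^3},\qquad\sigma(y)=\int_{-\infty}^yw.
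\end{equation}
The function $w$ is a positive even probability density with characteristic function $(1-|\zeta|)_+^2$. It satisfies $w(0)=1/(3\pi)$, $w\ge1/10$ on $[-1,1]$, and $w(y)=O(y^{-2})$. Both $w$ and $\sigma$ are entire of exponential type $1$.

We use the Paley--Wiener theorem: if an entire function of exponential type at most $b$ is square integrable on $\mathbb R$, then its Fourier transform is supported in $[-b,b]$ \citep[Section 6.8]{boas1954}. If $G$ is entire of type at most $1$ and bounded on $\mathbb R$, the transform of $wG$ is thus supported in $[-2,2]$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{k\in\mathbb Z}(-1)^kw(k)G(k)=0,\qquad\sum_{k\text{ even}}w(k)=\sum_{k\text{ odd}}w(k)=\frac12.
\end{equation}

Let $a_j=\inf_JP_j$, and let $o_j$ be the oscillation of $P_j$. Put $v_1=1/2$ and $v_j=20o_j/\eta$ for $j\ge2$. Then $\sum_jv_j\le1$ and $\eta\{\sigma(v_j/2)-1/2\}\ge o_j$ for all $j$. Hence there are nondecreasing functions $f_j:J\to[0,1/2]$ such that
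\[
x_j(y,\theta)=a_j+\eta\big[\sigma\{v_j(y+f_j(\theta))\}-1/2\big]
\]
satisfies $x_j(0,\theta)=P_j(\theta)$. For real $y$, all values $x_j(y,\theta)$ lie in $[0,1]$. For each $\theta$ and $S$, equation \eqref{eq:poisson} applies to $G(y)=\prod_{j\in S}x_j(y,\theta)$.

Give each integer $k$ a block of length $(t-s)w(k)/w(0)$. On this block place the curve $(x_j(k,\cdot))_j$, after rescaling $J$ affinely onto the block. To define $\widetilde P$, lay the even blocks side by side in increasing order, with block $0$ equal to $J$. They fill an interval $K$ that extends by $(3\pi/4-1/2)(t-s)<2(t-s)$ on each side of $J$, so $K\subset(0,1)$. To define $P^*$, fill the same interval with the odd blocks in increasing order. In both tests, use right limits at the end points of blocks, and set all IRFs to $0$ to the left of $K$ and to $1$ to its right.

Both tests are monotone, because $k+f_j\in[k,k+1/2]$. They are equivalent, because by \eqref{eq:poisson}
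\[
\int_0^1\prod_{j\in S}\widetilde P_j-\int_0^1\prod_{j\in S}P_j^*=\frac1{w(0)}\int_J\sum_k(-1)^kw(k)\prod_{j\in S}x_j(k,\theta)\,\md\theta=0.
\]
On $J$, the argument of $\sigma$ in $\widetilde P_1$ lies in $[0,1/4]$, whereas its argument in $P_1^*$ is at most $-1/4$ or at least $1/2$. Since $w\ge1/10$ on $[-1,1]$, the two IRFs differ by at least $\eta/40$. \done

\subsection*{C. Proofs of Propositions}

\subsubsection*{C1. Proof of Proposition~\ref{prop:slopes}}
Since $A'\ge2$, every test in the class has $L(t)-L(s)\ge2(t-s)\sum_im_i$. Thus $\omega(P)\le\min\{1,1/(2\sum_im_i)\}$, and Theorem~\ref{thm:finite}(i) gives the upper bound.

For the lower bound, use $w$ and $\sigma$ from \eqref{eq:w}. There are positive constants $c_2,c_3,c_4$ such that $c_2\le(1+y^2)w(y)\le c_3$ and $|w'|\le c_4w$. Put $m_0=c_2/(2c_3)$, $v_1=1$, and $v_j=m_j/m_0\le1$ for $j\ge2$. With $b=2+\sum_jv_j$ and $\epsilon=1/(2+2c_4)$, define
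\[
F_\pm(y)=\sigma(y)\pm\epsilon b^{-1}w(y)\sin by,\qquad P_j^\pm(\theta)=\sigma\{v_jF_\pm^{-1}(\theta)\}.
\]
The $F_\pm$ are distribution functions with $w/2\le F_\pm'\le3w/2$. The slope of $P_j^\pm$ is $v_jw(v_jy)/F_\pm'(y)\ge m_0v_j\ge m_j$, so both tests belong to the class.

For $G(y)=\prod_{j\in S}\sigma(v_jy)$, the functions $Gw$ and $Gw'$ are $O(y^{-2})$ on $\mathbb R$ and entire of exponential type less than $b$. By the Paley--Wiener theorem,
\[
\int G\,\md(F_+-F_-)=\frac{2\epsilon}b\int(Gw'\sin by+b\,Gw\cos by)\,\md y=0.
\]
Hence $P^+\sim P^-$. Finally, computing the area between the two curves along the other axis gives
\[
\int_0^1|P_1^+-P_1^-|=\int|F_+-F_-|\,\md\sigma=\frac{2\epsilon}b\int w(y)^2|\sin by|\,\md y\ge\frac cb\ge\frac{c}{1+\sum_im_i}.
\]
\done

\subsubsection*{C2. Proof of Proposition~\ref{prop:rasch}}
We regard $P_j$ and $L$ as functions of $\lambda$. Since $\md L/\md\lambda=\sum_j[2\cosh\{(\lambda-b_j)/2\}]^{-1}$,
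\begin{equation}\label{eq:raschL}
\tfrac12He^{-|\lambda|/2}\le\frac{\md L}{\md\lambda}\le He^{|\lambda|/2}.
\end{equation}

(i) Dividing \eqref{eq:raschL} by $\phi(\lambda)$ gives $\md L/\md\theta\ge cH$. The upper bound follows from Theorem~\ref{thm:finite}(i).

For the lower bound we adapt the contour argument that Stieltjes and Krein used for indeterminate moment problems \citep[see][]{akhiezer1965}. Put $z=e^{\lambda/2}$ and $\beta_j=e^{b_j/2}$. Then
\[
P_j=\frac{z^2}{z^2+\beta_j^2},\qquad e^{\mi A(P_j)}=\frac{\beta_j+\mi z}{\beta_j-\mi z}.
\]
For each $S$, the rational function $R_S(z)=e^{\mi L}\prod_{j\in S}P_j$ is therefore analytic and bounded on the closed upper half-plane. Let $\zeta=(-\mi z)^{1/2}$, with $|\arg\zeta|\le\pi/4$ there. The factor $e^{-\zeta-1/\zeta}$ decays faster than any power at $0$ and at $\infty$. By Cauchy's theorem,
\[
\int_{\mathbb R}R_S(z)e^{-\zeta-1/\zeta}\,\frac{\md z}z=0.
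\]
For real $z$, replacing $z$ by $-z$ conjugates $R_S(z)e^{-\zeta-1/\zeta}$. So the integral over $z>0$ has imaginary part zero. For $z>0$ we have $\zeta+1/\zeta=\sqrt2\cosh(\lambda/4)-\mi\sqrt2\sinh(\lambda/4)$. Define
\[
\chi(\lambda)=L(\lambda)+\sqrt2\sinh(\lambda/4),\qquad h(\lambda)=\frac{\exp\{-\sqrt2\cosh(\lambda/4)\}}{\phi(\lambda)}\sin\chi(\lambda).
\]
We have shown that $\int h\prod_{j\in S}P_j\,\phi\,\md\lambda=0$ for every $S$. Adding a multiple of $h$ to $P_1$ thus leaves all the probabilities \eqref{eq:manifest} unchanged.

The function $h$ vanishes at $\pm\infty$, and \eqref{eq:raschL} gives $|h'(\lambda)|\le C(1+H)e^{-|\lambda|}$. Also, $P_1'(\lambda)\ge e^{-B-|\lambda|}/4$ and $H\ge e^{-B/2}$. For a small $c_B'>0$, the function $P_1^*=P_1+c_B'h/H$ therefore increases from $0$ to $1$. On $[-1,1]$, the derivative $\chi'$ lies between $c(1+H)$ and $C(1+H)$, so $\int_{-1}^1|\sin\chi|\,\md\lambda\ge c$. Hence $\int|P_1-P_1^*|\,\phi\,\md\lambda\ge c_B/H$.

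(ii) If the series diverges, Corollary~\ref{cor:uniform}(iii) and \eqref{eq:raschL} give $P_i^*=P_i$ almost everywhere. Monotonicity of $P_i^*$ and continuity of $P_i$ extend this to every $\theta$.

Suppose that the series converges. For each $n$, part (i) gives a monotone replacement for $P_1$ that preserves the distribution of the first $n$ responses. Its $L^1$ distance from $P_1$ is bounded below independently of $n$. By Helly's selection theorem, a subsequence converges pointwise. By bounded convergence, the limit differs from $P_1$ in $L^1$ and preserves every finite-dimensional distribution.

(iii) Put $\delta=n^{-\epsilon/4}$. For $|\lambda|\le(2-\epsilon)\log n$, apply Theorem~\ref{thm:finite}(ii) to the images under $\Phi$ of $[\lambda,\lambda+\delta]$ and $[\lambda-\delta,\lambda]$. For large $n$, the density $\phi$ varies by a factor of at most $2$ on each of these intervals. Each quarter of an image thus corresponds to a $\lambda$-interval of length at least $\delta/8$. By \eqref{eq:raschL}, we may take $r$ to be a constant multiple of $n^{\epsilon/4}$, with a constant depending on $B$. Each image has length at least $\exp(-3\log^2n)$. Hence, uniformly in $i$ and $\lambda$,
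\[
P_{n,i}(\lambda-\delta)-o(n^{-2})\le P^*_{n,i}(\lambda)\le P_{n,i}(\lambda+\delta)+o(n^{-2}).
\]
On this range, $P_{n,i}$ and $1-P_{n,i}$ are bounded below by a constant multiple of $n^{-2}$. Taking logits completes the proof. \done

\end{document}
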